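# Model-Free Prescribed-Time Regulation of Smooth Strict-Feedback Systems with Unmatched Non-Vanishing Disturbances and Appended Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribed-time regulation of the entire state is considered for strict-feedback systems of order $n$ with non-vanishing disturbances in every equation, so that the target need not be an equilibrium under any input. One controller, depending only on $n$, the target, and the terminal time, is shown to reach the target from every initial condition with a bounded input. No bounds on the system functions need be known. It is assumed that the state is measured exactly, that the control gains are positive, and that the unmeasured appended dynamics are triangular and bounded-input-bounded-state stable. The input and the appended states that it drives may affect the last equation only through a bounded drift and a gain bounded away from zero. For $i<n$, the $i$th equation must have locally Lipschitz derivatives of order $n-i-1$. This regularity is sharp: under any weaker modulus of continuity, no causal controller succeeds even for a chain of integrators.

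## I. Introduction

Finite-time [1] and fixed-time [2] stabilization replace asymptotic convergence by convergence over a finite interval. In prescribed-time regulation, the designer chooses the end $T$ of this interval; see [3] for a recent review. Two principal design methods are:

- *State scaling* [4], in which the state is multiplied by a function that blows up at $T$ and the product is kept bounded.
- *Time scaling* [5], [6], in which $[0,T)$ is mapped to $[0,\infty)$ and an asymptotic design is applied.

Krishnamurthy and Khorrami [6] study a class with an unknown input gain, unmeasured appended dynamics, and a non-vanishing disturbance of unknown size. This disturbance may enter only the last equation, where it is matched with the input. We ask whether it can enter the other equations as well.

At first sight it cannot. Consider

$$\dot x_1=x_2+d,\qquad \dot x_2=u \tag{1}$$

with a constant $d\ne0$. No input gives $x(t)\to0$ as $t\to\infty$. However, the prescribed-time objective only requires *arrival* at the origin. In (1), arrival forces $x_1\sim-d\,(T-t)$, whereas the scaling designs are built to make $x_1$ decay faster. A successful controller must therefore learn how to approach the target.

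Existing results for unmatched disturbances give input-to-state bounds [7] or concern a tracking error [8]. The funnel controller of [9] brings an output error and its measured derivatives to zero at $T$. This steers the entire state when the state consists of those derivatives, which fails in (1). Known triangular systems are globally controllable [10]. In [11], a target is reached despite uncontrolled inputs by using a geometric partition of the horizon, but the input matrix must have full row rank. We are not aware of an earlier controller that steers an unknown strict-feedback system with unmatched non-vanishing terms exactly to a given state.

We consider systems of the form

$$
\begin{aligned}
\dot x_i&=f_i(t,\bar z_i,\bar x_i)+g_i(t,\bar z_i,\bar x_i)\,x_{i+1}, && i=1,\dots,n-1,\\
\dot x_n&=f_n(t,z,x,u)+g_n(t,z,x,u)\,u,\\
\dot z_i&=q_i(t,\bar z_i,\bar x_i), && i=1,\dots,n+1.
\end{aligned}\tag{2}
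$$

Here $n\ge2$, $x_{n+1}=u\in\mathbb R$, $\bar x_i=(x_1,\dots,x_i)$, and $\bar z_i=(z_1,\dots,z_i)$. The state $x=\bar x_n\in\mathbb R^n$ is measured. The appended state $z=\bar z_{n+1}$ is unmeasured, and its blocks have arbitrary, possibly zero, dimensions. All of $f_i,g_i,q_i$ are unknown, and no $f_i$ is required to vanish anywhere.

Under the regularity, sign, and boundedness assumptions of Section II, one controller regulates all such systems (Theorem 1). Its inner loop is a funnel cascade [12], [13] that makes $x_1$ follow a reference. Its outer loop extrapolates $x_2,\dots,x_n$ to time $T$ and adjusts the terminal derivatives of the reference. The parametrization by derivatives of $x_1$ comes from flatness [14], and the step-size rule is a variant of those in [15], [16].

Section III gives the design and Section IV the analysis. Section V shows that the regularity requirement is sharp and that two natural enlargements of the class are impossible. An example and conclusions follow in Sections VI and VII.

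## II. Notations, Control Objective, and Assumptions

**Notations:**

- $s=T-t$ and $\tau=t/s$. Also, $S(a)=1$ if $a\ge0$ and $S(a)=-1$ otherwise.
- $C^{p,1}$ denotes the $C^p$ functions whose derivatives of order $p$ are locally Lipschitz.
- $w^{(j)}$ is the $j$th time derivative of $w$ along the solution. For $j\ge1$, a bound on $w^{(j)}$ holds almost everywhere and includes the assertion that $w^{(j-1)}$ is locally Lipschitz.
- $O(\cdot)$ refers to $t\in[T/2,T)$, or to large values of an index $k$. Implied constants may depend on the system and the solution. The letter $C$ denotes an *exponent* that depends only on $n$ and may change from line to line.

Given $T>0$ and $x^*\in\mathbb R^n$, the objective is that $x(t)\to x^*$ as $t\to T$, with $u$ and $z$ bounded on $[0,T)$. For $x^*=0$ this is the objective of [6]. All assumptions are imposed for $t$ in the closed interval $[0,T]$.

**Assumption A1** (*Regularity*): For $i\le n-1$, the functions $f_i,g_i,q_i$ are of class $C^{n-i-1,1}$ in all arguments. The functions $f_n,g_n,q_n,q_{n+1}$ are continuous, and locally Lipschitz in $(z,x,u)$ uniformly in $t$.

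**Assumption A2** (*Signs of upper diagonal terms*): $g_i>0$ for $i\le n-1$.

**Assumption A3** (*Matched terms*): There is an unknown continuous function $\beta>0$ such that $|f_n|\le\beta(\bar z_n,x)$ and $g_n\ge1/\beta(\bar z_n,x)$.

**Assumption A4** (*Appended dynamics*): For each $i\le n+1$ and $t_f\le T$, solutions of the $\bar z_i$ subsystem are bounded on $[0,t_f)$ whenever $\bar x_i$ is.

**Remark 1:** Replacing $x$ by $x-x^*$ preserves (2) and A1–A4, so we take $x^*=0$. In contrast to [6], the upper diagonal terms are unknown, and no growth or cascading dominance conditions are imposed. On the other hand, [6] allows irregular unmatched terms that depend on all variables, provided they obey triangular bounds vanishing at the origin. Thus neither class contains the other. Theorem 2(b) shows that the two kinds of uncertainty cannot in general be combined. $\diamond$

## III. Control Design

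### A. Time-Dependent Gains

Define

$$\mu_0=\tau,\qquad \mu_i=\exp(\tau^i)-1,\qquad \psi_i=1/\mu_i,\qquad i=1,\dots,n. \tag{3}$$

Then $\mu_i(0)=0$, and $1\le\mu_0\le\dots\le\mu_n$ on $[T/2,T)$. Since $\dot\tau=(1+\tau)^2/T$, we have, for $i\ge1$, $j\le n$, and every fixed $a$,

$$\mu_i^{(j)}=O(\mu_i\tau^C),\qquad \psi_i^{(j)}=O(\psi_i\tau^C),\qquad \psi_i\mu_{i-1}^{a}\to0. \tag{4}$$

### B. Design of Control Law $u$

With the reference $r$ defined below, let

$$v_0=r,\qquad e_i=x_i-v_{i-1},\qquad v_i=-\tan(\mu_ie_i)\quad(1\le i\le n),\qquad u=v_n. \tag{5}$$

The domain of (5) is given by $|\mu_ie_i|<\pi/2$ for all $i$. At $t=0$ it contains every state. For $t>0$ we have $e_i=-\psi_i\arctan v_i$, so (2) gives

$$\frac{d}{dt}(\psi_i\arctan v_i)+g_iv_i+b_i+w_i=0, \tag{6}$$

where $b_i=f_i-\dot v_{i-1}$, $w_i=g_ie_{i+1}$ for $i<n$, and $w_n=0$.

### C. Design of Reference $r$

Let $\rho=\exp(-1/(4n^2))$, $s_k=T\rho^k$, and $t_k=T-s_k$. The controller maintains the polynomials

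$$P_k(t)=\sum_{j=1}^{n-1}\theta_{j,k}\frac{(t-T)^j}{j!},\qquad P_{-1}=P_0=0.$$

Fix a smooth function $\chi$ on $[0,1]$ that equals $1$ near $0$ and vanishes on $[1/3,1]$. On $[t_k,t_{k+1}]$, set

$$r=P_k+\chi\Big(\frac{t-t_k}{t_{k+1}-t_k}\Big)(P_{k-1}-P_k). \tag{7}$$

The reference is smooth on $[0,T)$. It coincides with $P_k$ near each of the nodes

$$t_{k,l}=t_{k+1}-\frac{l}{2n}(t_{k+1}-t_k),\qquad l=1,\dots,n-1.$$

### D. Extrapolation and Adaptation

For a signal $y$, let $E_k[y]$ be the value at $T$ of the polynomial of degree at most $n-2$ that interpolates $y$ at these nodes. The ratios $(T-t_{k,l})/s_k$ do not depend on $k$. Hence $E_k[y]$ is a linear combination of the samples with weights independent of $k$. Taylor's formula then gives

$$E_k[y]-y(T)=O\big(s_k^{p}\,\|y^{(p)}\|_{L^\infty[t_k,T]}\big),\qquad 1\le p\le n-1. \tag{8}$$

At time $t_{k+1}$, for $j=1,\dots,n-1$, compute

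$$\sigma_{j,k}=S(E_k[x_{j+1}]),\qquad \theta_{j,k+1}=\theta_{j,k}-\sigma_{j,k}\delta_{j,k}, \tag{9}$$

where $\delta_{j,0}=1$ and, for $k\ge1$,

$$
\delta_{j,k}=\begin{cases}\min\{1,\tfrac32\delta_{j,k-1}\}&\text{if }\sigma_{j,k}=\sigma_{j,k-1},\\[2pt]
\max\{\rho^{(n-j)k},\tfrac12\delta_{j,k-1}\}&\text{otherwise.}\end{cases}\tag{10}
$$

Whatever the measurements are, $\rho^{(n-j)k}\le\delta_{j,k}\le1$. Therefore $L_k:=1+\max_j|\theta_{j,k}|\le1+k$. With $\theta_{0,k}=\theta_{n,k}=0$, we obtain for $0\le l\le n$

$$
\begin{aligned}
P_k^{(l)}&=\theta_{l,k}+O(L_ks_k)&&\text{on }[t_k,T],\\
r^{(l)}&=P_k^{(l)}+O\Big(\sum_{j=1}^{n-1}\delta_{j,k-1}s_k^{\,j-l}\Big)&&\text{on }[t_k,t_{k+1}].
\end{aligned}\tag{11}
$$

In particular, $r\to0$ and $r^{(l)}=O(\tau^n)$ for $l\le n$.

## IV. Stability Analysis and Main Result

Assumptions A1–A4 hold throughout this section. Lemma 1 gives existence of solutions, and Lemmas 2–4 analyze the inner loop. Lemmas 5–7 establish convergence one state at a time. Lemma 8 bounds the input.

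**Lemma 1:** The closed-loop system has a unique solution on $[0,T)$ from every initial condition.

**Proof of Lemma 1:** Between updates, the closed loop is a differential equation that is locally Lipschitz in $(z,x)$ on the domain of (5). Suppose that its maximal interval is $[0,t_f)$ with $0<t_f<T$. Only finitely many updates occur, so $r$ and $\dot r$ are bounded. On $[t_f/2,t_f)$, so are $\psi_i$, $1/\psi_i$, and $\dot\psi_i$.

Assume that $v_l$ and $\dot v_l$ are bounded for $l<i$. Since $|e_l|<\pi\psi_l/2$ for all $l$, the signal $\bar x_i$ is bounded, and so is $\bar z_i$ by A4. Hence $b_i$ and $w_i$ are bounded and $g_i$ is bounded away from zero. Write (6) as

$$\frac{\psi_i\dot v_i}{1+v_i^2}=-\big(g_iv_i+b_i+w_i+\dot\psi_i\arctan v_i\big). \tag{12}$$

Then $v_i\dot v_i<0$ for large $|v_i|$, so $v_i$ is bounded. If $i<n$, (12) also bounds $\dot v_i$.

By induction, $x$ and $v_1,\dots,v_n$ are bounded, and A4 bounds $z$. The solution thus stays in a compact subset of the domain, contradicting maximality. $\diamond$

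**Lemma 2:** Let $M(t)\ge1$ be smooth and nondecreasing. Fix $i$, and suppose that $g_i\ge c>0$, $b_i=O(M)$, and $w_i=O(1)$.

(a) $v_i=O(M)$.

(b) Let $1\le p\le n-1$. Suppose also that $g_i^{(j)},b_i^{(j)}=O(M)$ for $j\le p$ and $w_i^{(j)}=O(\psi_i)$ for $j\le p-1$. Then $v_i^{(j)}=O(M^C)$ for $j\le p$.

**Proof of Lemma 2:** We drop the index $i$. By (12), $v\dot v<0$ when $|v|$ exceeds a fixed multiple of $M$. Since $M$ is nondecreasing, (a) follows.

For (b), the required derivatives exist by (12). Let $1\le j\le p$, and assume the bound for all orders below $j$. Put $A=\arctan v$. Then $A^{(l)}=O(M^C)$ for $l<j$, and

$$v^{(j)}=(1+v^2)A^{(j)}+O(M^C). \tag{13}$$

Differentiating (6) $j-1$ times gives

$$\psi A^{(j)}=-W-w^{(j-1)},\qquad W=(gv+b)^{(j-1)}+\sum_{l=0}^{j-1}\binom jl\psi^{(j-l)}A^{(l)}. \tag{14}$$

The function $W$ is locally Lipschitz, and $\dot W=gv^{(j)}+j\dot\psi A^{(j)}+O(M^C)$. By (13) and (14),

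$$\dot W=-\frac{G}{\psi}\big(W+w^{(j-1)}\big)+R,\qquad G=g(1+v^2)+j\dot\psi.$$

Here $|R|\le K_0M^C$ and $|w^{(j-1)}|\le K_0\psi$ for some $K_0$ and some exponent $C$, which we now fix.

Choose $t'$ such that $G\ge c/2$ and $|\dot\psi|\le c/8$ on $[t',T)$. Choose $K\ge\max(2K_0,8K_0/c)$ such that $|W|\le K\psi M^C$ at $t'$. At almost every later time at which $|W|>K\psi M^C$,

$$\frac{d|W|}{dt}\le\Big(-\frac{cK}{4}+K_0\Big)M^C\le-\frac{cK}{8}M^C\le\frac{d}{dt}(K\psi M^C).$$

Hence $|W|\le K\psi M^C$ on $[t',T)$. Now (14) bounds $A^{(j)}$, and (13) completes the induction. $\diamond$

**Lemma 3:** Let $1\le m\le n-1$, and suppose that $\bar x_m$ is bounded. Then, for $1\le i\le m$ and $j\le m+1-i$,

$$\bar z_i^{(j)}=O(1),\qquad x_i^{(j)},\ f_i^{(j)},\ g_i^{(j)}=O(1+|x_{m+1}|).$$

**Proof of Lemma 3:** By A4, $\bar z_m$ is bounded. Since $j\le n-i$, A1 permits all the differentiations below. We use

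$$x_i^{(j)}=(f_i+g_ix_{i+1})^{(j-1)},\qquad z_i^{(j)}=q_i^{(j-1)}.$$

Induction on $j$ shows that $x_i^{(j)}$ is bounded for $i+j\le m$ and that $z_i^{(j)}$ is bounded for $i+j\le m+1$.

If $i+j=m+1$, then $x_i^{(j)}=g_ix_{i+1}^{(j-1)}+O(1)$. Descending from $i=m$ gives the bound on $x_i^{(j)}$. Finally, $f_i^{(j)}$ and $g_i^{(j)}$ are $O(1+|\bar x_i^{(j)}|)$ by the chain rule. $\diamond$

The next lemma makes no assumption on $x_{m+1},\dots,x_n$. This is what allows the unknown nonlinearities to be handled in order.

**Lemma 4:** Let $1\le m\le n-1$, and suppose that $\bar x_m$ is bounded. Then, for $1\le i\le m$,

$$w_i^{(j)}=O(\psi_i)\qquad(j\le m-i), \tag{15}$$

$$v_i^{(j)}=O(\tau^C)\qquad(j\le m+1-i). \tag{16}$$

Moreover, $e_1^{(j)}=O(s^n)$ for $j\le m$.

**Proof of Lemma 4:** We use induction on $m$. The induction hypothesis, or (11) if $m=1$, shows that $v_0,\dots,v_{m-1}$ and $\dot v_{m-1}$ are $O(\tau^C)$. Lemma 2(a) gives $v_m=O(\tau^C)$, so $x_{m+1}=v_m+e_{m+1}=O(\tau^C)$. By Lemma 3,

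$$x_i^{(j)},\ f_i^{(j)},\ g_i^{(j)}=O(\tau^C)\qquad(i\le m,\ j\le m+1-i). \tag{17}$$

*A preliminary bound.* The derivatives of $\tan$ are polynomials in $\tan$, and $v_i=O(\tau^C)$ for $i\le m$. Differentiating $v_i=-\tan(\mu_i(x_i-v_{i-1}))$ for successive $i$ and using (4) and (17) therefore gives

$$v_i^{(j)}=O(\mu_i^C)\qquad(0\le i\le m,\ j\le m+1-i).$$

Consequently $b_i^{(j)}=O(\mu_{i-1}^C)$ for $1\le i\le m$ and $j\le m+1-i$.

*Descending pass.* We show, for $i=m,m-1,\dots,0$, that

$$e_{i+1}^{(j)}=O(\psi_{i+1}\mu_i^C)\qquad(j\le m-i). \tag{18}$$

For $i=m$, this follows from $|e_{m+1}|<\pi\psi_{m+1}/2$. Suppose that (18) holds for some $i\ge1$. By (4) and (17), (15) holds for this $i$. Apply Lemma 2(b) with $p=m+1-i$ and with $M$ a power of $\mu_{i-1}$. It gives $v_i^{(j)}=O(\mu_{i-1}^C)$ for $j\le m+1-i$. Differentiating $e_i=-\psi_i\arctan v_i$ yields (18) for $i-1$.

This proves (15). The case $i=0$ of (18), together with (4), gives the claim on $e_1$.

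*Ascending pass.* Estimate (16) holds for $i=0$ by (11). If it holds for $i-1$, then $b_i^{(j)}=O(\tau^C)$ for $j\le m+1-i$. In view of (15), Lemma 2(b) applies with $M$ a power of $\tau$ and gives (16) for $i$. $\diamond$

**Lemma 5:** For $1\le j\le n-1$, there are $C^{n-j-1,1}$ functions $c_j>0$ and $\Theta_j$ of $(t,\bar z_j,y_0,\dots,y_{j-1})$ such that, with $X_j=c_j\cdot(y_j-\Theta_j)$, every solution of (2) satisfies

$$x_{j+1}=X_j\big(t,\bar z_j,x_1,\dot x_1,\dots,x_1^{(j)}\big). \tag{19}$$

**Proof of Lemma 5:** Set $X_0=y_0$ and $c_0=1$, and define

$$X_j=\frac1{g_j}\Big[\partial_tX_{j-1}+\sum_{l=1}^{j-1}(\partial_{z_l}X_{j-1})q_l+\sum_{l=0}^{j-1}(\partial_{y_l}X_{j-1})y_{l+1}-f_j\Big],$$

where $f_j,g_j,q_l$ are evaluated at $\bar x_j=(X_0,\dots,X_{j-1})$. Differentiating $x_j=X_{j-1}$ gives (19). Since $X_{j-1}\in C^{n-j,1}$, A1 gives $X_j\in C^{n-j-1,1}$. Also, $X_j$ is affine in $y_j$ with slope $c_j=c_{j-1}/g_j>0$. $\diamond$

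**Lemma 6:** Fix $j$, a number $\theta^*$, and $0<a\le n-j$. Put $\epsilon_k=\theta_{j,k}-\theta^*$. Suppose that $\sigma_{j,k}\epsilon_k\ge-A\rho^{ak}$ for some constant $A$ and all large $k$. Then

$$|\epsilon_k|+\delta_{j,k}=O(s_k^{\,a-1/4}).$$

If $a=n-j$, the bound improves to $O(s_k^{\,a})$.

**Proof of Lemma 6:** We drop the index $j$ and assume $A\ge1$. Let

$$b=n-j,\qquad \eta=\frac{b-a}{4n^2\ln(3/2)},\qquad a'=\frac a{1+\eta}.$$

Then $a-a'\le a\eta<1/4$, and $a'=a$ if $a=b$. It suffices to prove the bound $O(\rho^{a'k})$.

Call a maximal block of consecutive indices with equal signs a *run*. The steps do not decrease within a run. An infinite run would therefore give $\sigma_k\epsilon_k\to-\infty$, so all runs are finite.

Consider a run $K\le k<K'$ with sign $\sigma$. Put $D=\delta_{K-1}$ and $\nu=A\rho^{a(K-1)}$, with $K$ so large that the hypothesis applies and $10\nu<1$. Since $\sigma_{K-1}=-\sigma$, we have $\sigma\epsilon_K\le D+\nu$. Within the run,

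$$-\nu\le\sigma\epsilon_k=\sigma\epsilon_K-\sum_{l=K}^{k-1}\delta_l.$$

Hence

$$|\epsilon_k|\le D+\nu,\qquad \sum_{l=K}^{K'-2}\delta_l\le D+2\nu. \tag{20}$$

*Case 1: $D>8\nu$.* The first step is $D/2$, and the second, if there is one, is $3D/4$. Their sum exceeds $D+2\nu$. Thus $K'-K\le2$ and $\delta_{K'-1}\le3D/4$. Since $\rho^{2a'}\ge e^{-1/8}>3/4$,

$$\delta_{K'-1}\rho^{-a'K'}\le\delta_{K-1}\rho^{-a'K}.$$

*Case 2: $D\le8\nu$.* By (10) and (20), the last step is at most $15\nu$, and all earlier steps of the run are at most $10\nu<1$. If $K'\ge K+2$, it follows that

$$(3/2)^{K'-K-2}\rho^{bK}\le\delta_{K'-2}\le10A\rho^{a(K-1)}.$$

Thus $K'\le(1+\eta)K+O(1)$, which also holds if $K'=K+1$. Consequently $\nu=O(\rho^{a'K'})$, uniformly over these runs.

The two cases show that $\delta_{K'-1}\rho^{-a'K'}$ is bounded over all runs. Within a run, $|\epsilon_k|+\delta_k$ is at most $2D$ in Case 1 and at most $24\nu$ in Case 2. Both bounds are $O(\rho^{a'K'})$. $\diamond$

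**Lemma 7:** $x(t)\to0$ as $t\to T$, and $r^{(l)}$ is bounded for $l\le n$.

**Proof of Lemma 7:** Since $r\to0$ and $|e_1|<\pi\psi_1/2$, we have $x_1\to0$. Let $1\le m\le n-1$. Assume inductively that $\bar x_m\to0$ and that the sequences $\theta_{1,k},\dots,\theta_{m-1,k}$ are bounded.

By Lemma 3, $\bar z_m$ extends continuously to $T$. Define recursively

$$\theta_j^*=\Theta_j\big(T,\bar z_j(T),0,\theta_1^*,\dots,\theta_{j-1}^*\big),\qquad \epsilon_{j,k}=\theta_{j,k}-\theta_j^*,\qquad j\le m.$$

These numbers depend on the whole solution and are used only in the analysis.

Fix $j\le m$. On $[t_k,T]$, consider

$$\xi_k(t)=X_j\big(t,\bar z_j(t),P_k(t),\dots,P_k^{(j)}(t)\big),$$

where $\bar z_j(t)$ is the actual appended state. By (11), the arguments of $c_j$ and $\Theta_j$ lie in a compact set independent of $k$. All derivatives of $P_k$ are $O(L_k)$, and $\bar z_j$ has $m+1-j$ bounded derivatives by Lemma 3. Since $m+1-j\le n-j$, Lemma 5 gives

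$$\xi_k^{(m+1-j)}=O(L_k^n).$$

Near the nodes, $x_1=P_k+e_1$. Lemma 4 and (19) thus give $x_{j+1}-\xi_k=O(L_ks_k^n)$ at the nodes. By (8),

$$E_k[x_{j+1}]=\xi_k(T)+O(L_k^ns_k^{m+1-j}).$$

Moreover,

$$\xi_k(T)=c_{j,k}\big[\theta_{j,k}-\Theta_j(T,\bar z_j(T),0,\theta_{1,k},\dots,\theta_{j-1,k})\big],$$

where the values $c_{j,k}$ of $c_j$ are bounded away from zero. Since $\sigma_{j,k}E_k[x_{j+1}]\ge0$ and $\Theta_j$ is locally Lipschitz, there is a constant $A$ such that

$$\sigma_{j,k}\epsilon_{j,k}\ge-A\Big(L_k^ns_k^{m+1-j}+\sum_{l<j}|\epsilon_{l,k}|\Big). \tag{21}$$

Note that $L_k^ns_k^{1/4}\to0$. We may therefore apply Lemma 6 successively for $j=1,\dots,m$ with $a=m-j+3/4$, obtaining

$$|\epsilon_{j,k}|+\delta_{j,k}=O(s_k^{m-j+1/2}). \tag{22}$$

At each application, the sum in (21) is $O(s_k^{m-j+3/2})$ by the preceding applications. In particular, $\theta_{m,k}$ is bounded.

By (22) and the bound $\delta_{j,k}\le1$ for $j>m$,

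$$\sum_{j=1}^{n-1}\delta_{j,k-1}s_k^j=O(s_k^{m+1/2}).$$

Now (11) and Lemma 4 give $x_1^{(l)}\to\theta_l^*$ for $1\le l\le m$. By (19) and the definition of $\theta_m^*$, we get $x_{m+1}\to0$. This completes the induction, so $x\to0$ and $L_k$ is bounded.

Return to (21) with $m=n-1$. Since $L_k$ is bounded, Lemma 6 now applies successively with $a=n-j$. It gives $|\epsilon_{j,k}|+\delta_{j,k}=O(s_k^{n-j})$ for all $j$. By (11), $r^{(l)}$ is bounded for $l\le n$. $\diamond$

**Lemma 8:** The input $u$ is bounded on $[0,T)$.

**Proof of Lemma 8:** Since $x$ is bounded, Lemma 3 with $m=n-1$ shows that $f_i^{(j)}$ and $g_i^{(j)}$ are bounded for $i<n$ and $j\le n-i$. Estimate (15) also holds with $m=n-1$.

By Lemma 7, $v_0$ has bounded derivatives up to order $n$. Apply Lemma 2(b) with $M\equiv1$ and $p=n-i$, successively for $i=1,\dots,n-1$. This bounds $v_i^{(j)}$ for $j\le n-i$, and in particular $\dot v_{n-1}$.

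By A3 and A4, $b_n$ is bounded and $g_n$ is bounded away from zero. Lemma 2(a) with $M\equiv1$ now bounds $u=v_n$. $\diamond$

**Theorem 1:** Let $n\ge2$, $T>0$, and $x^*\in\mathbb R^n$. Apply the controller (3), (5), (7), (9), (10) to the exactly measured signal $x-x^*$. For every system (2) satisfying A1–A4 and every initial condition, the closed-loop solution exists on $[0,T)$, the input is continuous there, and

$$\lim_{t\to T}x(t)=x^*,\qquad \sup_{[0,T)}|u|<\infty,\qquad \sup_{[0,T)}|z|<\infty.$$

**Proof of Theorem 1:** By Remark 1, we may take $x^*=0$. Existence, convergence, and boundedness of $u$ follow from Lemmas 1, 7, and 8. Continuity of $u$ follows from (5) and (7), and A4 bounds $z$. $\diamond$

**Remark 2:** The proof uses the last property in (4) only for finitely many exponents determined by $n$. Hence the polynomial gains $\mu_i=\tau^{N^i}$ also work, for any sufficiently large integer $N$ depending only on $n$. $\diamond$

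**Remark 3:** The controller stores $O(n)$ real numbers and uses no derivatives of the measurements. As in [4]–[6], its gains are unbounded near $T$. Its update times also accumulate at $T$. The bound on $u$ depends on the system and the initial condition, and no robustness to measurement noise is claimed. As (1) shows, no controller can in general hold the state at the target after $T$. $\diamond$

## V. Sharpness of the Assumptions

Fix $1\le i\le n-1$ and consider a chain of integrators with one unmatched term:

$$\dot x_i=x_{i+1}+F,\qquad \dot x_j=x_{j+1}\quad(j\ne i),\qquad x_{n+1}=u. \tag{23}$$

When $F$ depends on an unknown function $d(t)$, a *causal controller* is any map from $d$ to a locally integrable input such that functions agreeing on $[0,t]$ produce inputs agreeing on $[0,t]$. Such a controller may know the initial state and measure the past of $d$. It *succeeds* if $u$ is bounded and $x(t)\to0$ as $t\to T$.

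**Theorem 2:**

(a) Let $\omega$ be a concave modulus of continuity with $\omega(h)/h\to\infty$ as $h\to0$, and let $F=d(t)$. From any given initial state, no causal controller succeeds for all $d\in C^{n-i-1}[0,T]$ such that $d^{(n-i-1)}$ has modulus $\omega$.

(b) Let $i\le n-2$, $\varepsilon>0$, and $F=1+d(t)x_i$. From any given initial state, no causal controller succeeds for all continuous $d$ with $|d|\le\varepsilon$.

(c) Let $F=z$, where $\dot z=-z+x_{i+1}^4$ and $z(0)=0$. If $x_i(0)$ is sufficiently large, no input gives $x(t)\to0$ as $t\to T$.

**Proof of Theorem 2:** Put $p=n-i$. If a controller succeeds, integration backward from $T$ gives

$$x_{i+1}=O(s^p). \tag{24}$$

Let $B\ge0$ be smooth, with support in $(1/2,1)$ and integral $1$. Set $h_k=T4^{-k}$, $T_k=T-h_k$, and $B_k(t)=B((T-t)/h_k)$. The support of $B_k$ lies in $(T_k,T_{k+1})$.

(a) For signs $\sigma_k\in\{-1,1\}$, let

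$$d=\gamma\sum_{k\ge0}\sigma_kh_k^{p-1}\omega(h_k)B_k.$$

The derivatives of $d$ up to order $p-1$ tend to zero at $T$, so $d\in C^{p-1}[0,T]$. Concavity gives $\omega(h_k)\min(1,h/h_k)\le\omega(h)$. At most two summands contribute to $d^{(p-1)}(t)-d^{(p-1)}(t')$. Hence, for small $\gamma>0$, the function $d^{(p-1)}$ has modulus $\omega$ for every choice of signs.

By causality, $x_i(T_k)$ depends only on $\sigma_0,\dots,\sigma_{k-1}$. Choose $\sigma_k=S(x_i(T_k))$ recursively. The integral of the $k$th summand has magnitude $\gamma h_k^p\omega(h_k)$, and the later summands total at most one third of this. Therefore

$$\Big|x_i(T_k)+\int_{T_k}^Td\,dt\Big|\ge\tfrac23\gamma h_k^p\omega(h_k).$$

If the controller succeeds, the left side equals $|\int_{T_k}^Tx_{i+1}\,dt|$, which is $O(h_k^{p+1})$ by (24). This contradicts $\omega(h_k)/h_k\to\infty$.

(b) Here $p\ge2$. Success implies $x_i=O(s)$ and then $x_i=-s+O(s^2)$. Integrating (23) once more gives

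$$x_i(T_k)+h_k-\int_{T_k}^Td(t)(T-t)\,dt=O(h_k^3). \tag{25}$$

Take $d=\varepsilon\sum_k\sigma_k2^{-k}B_k$, with $\sigma_k=-S(x_i(T_k)+h_k)$ chosen recursively. This function is continuous and satisfies $|d|\le\varepsilon$. The $k$th summand contributes at least $\varepsilon2^{-k}h_k^2/2$ in magnitude to the integral, and successive contributions decrease by the factor $32$. The left side of (25) thus has magnitude at least $\varepsilon2^{-k}h_k^2/4$, which is not $O(h_k^3)$.

(c) Let $w(t)=1-e^{-(T-t)}$. If $x$ has a limit at $T$, then

$$x_i(T)=x_i(0)+\int_0^T\big(x_{i+1}+wx_{i+1}^4\big)dt\ \ge\ x_i(0)-\frac34\int_0^T(4w)^{-1/3}dt.$$

The last integral is finite, so $x_i(T)>0$ when $x_i(0)$ is large. $\diamond$

**Remark 4:** Theorems 1 and 2(a) identify $C^{n-i-1,1}$ as the threshold for a disturbance in the $i$th equation. In (b), the term $d(t)x_i$ is admissible in [6]. Thus adding even a known constant to one of the first $n-2$ equations of that class makes the problem unsolvable. Part (c) shows that appended dynamics entering the $i$th equation cannot in general be driven by $x_{i+1}$, even when they are known and input-to-state stable. $\diamond$

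## VI. Illustrative Example

Consider the following variant of the example in [6], with unknown constants $a$ and $b$:

$$
\begin{aligned}
\dot x_1&=(1+x_1^2)x_2+z_1,\\
\dot x_2&=(1+x_1^4)x_3+ae^{x_2},\\
\dot x_3&=\big(1+\tfrac12\sin t\cos z_4+x_1^4\big)u+x_3^3+b\cos(tu),\\
\dot z_1&=-z_1+1+x_1^2,\qquad \dot z_4=-100z_4+x_3^2+u.
\end{aligned}
$$

Here $n=3$, the blocks $z_2$ and $z_3$ are absent, and A1–A4 hold. If $z_1(0)\ge1$, then $z_1\ge1$ at all times, so no input gives $x\to0$ as $t\to\infty$.

Nevertheless, Theorem 1 gives $x\to0$ at any prescribed $T$ with a bounded input. The controller uses $\rho=e^{-1/36}$, two adapted coefficients, and linear extrapolation from two samples per interval. The coefficients converge to $\theta_1^*=z_1(T)$ and $\theta_2^*=a+1-z_1(T)$, and

$$x_1(t)=-z_1(T)\,s+\tfrac12\big(a+1-z_1(T)\big)s^2+O(s^3).$$

The required approach to the origin thus depends on an unknown parameter and on the terminal value of an unmeasured state. The controller finds it from the signs in (9).

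## VII. Conclusion

Non-vanishing disturbances need not be matched for prescribed-time regulation of the entire state. Under A1–A4, one model-free controller reaches any prescribed state with a bounded input, including states to which asymptotic regulation is impossible. The regularity required of each unmatched disturbance is sharp. Unknown signs of the gains $g_i$ are not treated here. Also open is whether the irregular vanishing terms of [6] can be combined with a non-vanishing disturbance in equation $n-1$, the one unmatched position that Theorem 2(b) does not exclude.
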